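# The inertia of B-Nekrasov matrices and B-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** A B-Nekrasov matrix is the sum of a positive stable matrix $B^+$ and a nonnegative matrix of rank at most one. We ask how many of its eigenvalues must remain in the open right half-plane. If the order is $n$ and this number is $s$, we prove that every vector $w>0$ with $B^+w>0$ satisfies $\sum_i w_i/\min_i w_i\ge (cn/s)^{n/s}$, where $c>0$ is an absolute constant. A construction shows that the resulting lower bound for $s$ is asymptotically sharp. In particular, the least value of $s$ among the B-matrices of order $n$ is $\frac{n}{\log n}(\log\log n-\log\log\log n+O(1))$. An explicit lower bound for $s$ in terms of determinants is also obtained.

**Keywords** Inertia · Positive stability · B-Nekrasov matrices · B-matrices · M-matrices · Rank one perturbations

**Mathematics Subject Classification (2020)** 15A18 · 15A42 · 15B48 · 90C33

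## 1 Introduction

Given a real $n\times n$ matrix $A$ and $q\in\mathbb R^n$, the linear complementarity problem can be written as the equation

$$\min(x,Ax+q)=0. \tag{1}$$

When $A$ is a P-matrix, the left-hand side controls the distance from $x$ to the unique solution $x^*$ (see [4]). García-Esnaola and Peña [8] introduced the B-Nekrasov matrices as a class of P-matrices for which this control can be made explicit, and further bounds were given in [11] and [5]. Such a matrix is a nonnegative perturbation, of rank at most one, of an M-matrix $B^+$. The bound of [8] uses a vector $w>0$ with $B^+w>0$ and contains the factor $(n-1)\max_i w_i/\min_i w_i$. We shall use the related quantity

$$\nu(w):=\frac{\sum_i w_i}{\min_i w_i},\qquad n\le\nu(w)\le 1+(n-1)\frac{\max_i w_i}{\min_i w_i}. \tag{2}$$

The value $\nu(w)=n$ can be attained exactly when $A$ is a B-matrix.

Let $i_+(A)$ and $i_-(A)$ be the numbers of eigenvalues of $A$ with positive and with negative real part, counted with multiplicity. If $x^*>0$, then $i_+(A)$ is the dimension of the stable manifold at $x^*$ of the residual flow $\dot x=-\min(x,Ax+q)$. We always have $i_+(B^+)=n$. How much of this can the rank one term destroy?

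The eigenvalues of a P-matrix avoid a wedge around the negative real axis (see [10]), but all except one or two of them may lie in the left half-plane (cf. [9]). B-matrices were used in [13] to localize eigenvalues. The closest work on our question is that of Bierkens and Ran [3]. They gave sufficient conditions for a nonnegative rank one perturbation of a singular M-matrix to be positive stable, and an example with two eigenvalues in the left half-plane (see also [1]). We know of no earlier lower bound for $i_+(A)$ that holds for all B-matrices and grows with $n$.

In this paper we show that the answer is governed by (2). There is an absolute constant $c>0$ such that

$$\nu(w)\ge (cm)^m,\qquad m:=n/i_+(A), \tag{3}$$

for every B-Nekrasov matrix $A$ and every $w>0$ with $B^+w>0$. We also construct matrices showing that (3) is sharp up to the value of $c$. As a consequence, the minimum of $i_+(A)$ over the B-matrices of order $n$ is

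$$\frac{n}{\log n}\bigl(\log\log n-\log\log\log n+O(1)\bigr),\qquad n\to\infty. \tag{4}$$

Thus a B-matrix can have almost all its eigenvalues in the left half-plane, but it always keeps $n^{1-o(1)}$ of them in the right one.

Section 2 recalls the matrix classes and proves an inequality for their characteristic polynomials. Section 3 derives from it two lower bounds for $i_+(A)$, one in terms of determinants and the other given by (3). Section 4 contains the construction and the proof of (4).

## 2 B-Nekrasov matrices and their characteristic polynomials

Inequalities between vectors or matrices are entrywise, $\mathbf 1$ is the column vector of ones, and logarithms are natural. A real square matrix $K$ is a *Z-matrix* if it has no positive off-diagonal entry. It is a nonsingular *M-matrix* if, in addition, $Kw>0$ for some $w>0$. In that case $K^{-1}\ge0$, the principal minors of $K$ are positive, and its eigenvalues have positive real parts. Moreover, $K^T$, the principal submatrices of $K$ and the matrices $xI+K$ with $x\ge 0$ are again nonsingular M-matrices (see Chapter 6 of [2]).

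A matrix $K=(k_{ij})$ with nonzero diagonal entries is a *Nekrasov matrix* if $|k_{ii}|>h_i(K)$ for all $i$, where recursively

$$h_i(K):=\sum_{j<i}|k_{ij}|\frac{h_j(K)}{|k_{jj}|}+\sum_{j>i}|k_{ij}|.$$

For a real matrix $A=(a_{ij})$ of order $n\ge2$, put $r_i^+:=\max\{0,a_{ij}\mid j\ne i\}$ and $r:=(r_1^+,\dots,r_n^+)^T$. Define the Z-matrix $B^+=(b_{ij})$ by

$$A=B^++r\mathbf 1^T. \tag{5}$$

Then $A$ is a *B-matrix* if $B^+\mathbf 1>0$. It is a *B-Nekrasov matrix* if $B^+$ is a Nekrasov matrix with positive diagonal entries. Every B-matrix is B-Nekrasov, and for a B-Nekrasov matrix $B^+$ is a nonsingular M-matrix (see Section 2 of [8]).

**Definition 1** A *weight vector* of a B-Nekrasov matrix is a vector $w>0$ such that $B^+w>0$.

The vector $(B^+)^{-1}\mathbf 1$ is always a weight vector. So is the diagonal of the matrix $W$ in Lemma 1 of [8], under the hypotheses of that lemma.

*Example 1* Consider

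$$A=\begin{pmatrix}5&4&4\\-8&1&0\\0&-16&1\end{pmatrix},\qquad B^+=\begin{pmatrix}1&0&0\\-8&1&0\\0&-16&1\end{pmatrix}.$$

All $h_i(B^+)$ vanish, so $A$ is B-Nekrasov. Its eigenvalues are $9$ and $-1\pm i\sqrt{60}$. The weight vector $w=(1,9,145)^T$ has $\nu(w)=155$.

For a nonzero polynomial $F$ with nonnegative coefficients and $x>0$, let $N_F(x):=xF'(x)/F(x)$. The function $\tau\mapsto\log F(e^\tau)$ is convex, with derivative $N_F(e^\tau)$. Hence $N_F$ is nondecreasing and

$$\log F(y)\ge\log F(x)+N_F(x)\log(y/x),\qquad x,y>0. \tag{6}$$

With a B-Nekrasov matrix $A$ we associate

$$P(z):=\det(zI+A),\qquad Q(z):=\det(zI+B^+),\qquad f:=P/Q.$$

For $S\subseteq\{1,\dots,n\}$, let $Q_S(z):=\det(zI+B^+[S])$, where $B^+[S]$ is the principal submatrix indexed by $S$ and $Q_\emptyset:=1$. Our first lemma collects what we need from (5).

**Lemma 1** *Let $A$ be a B-Nekrasov matrix with weight vector $w$. Then:*

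*(i) $P=\sum_S c_SQ_S$ with constants $c_S\ge0$, and all coefficients of $P$ are positive.*

*(ii) $N_{Q_S}\le N_Q$ for every $S$, and $N_P\le N_Q$.*

*(iii) $f(x)\le\nu(w)\,(y/x)\,f(y)$ for $0<x\le y$.*

*Proof* By (5), $P(z)=Q(z)+\mathbf 1^T\operatorname{adj}(zI+B^+)\,r$. The path expansion of cofactors (see [12]) states that the $(i,j)$ entry of this adjugate is

$$\sum(-b_{i_0i_1})\cdots(-b_{i_{l-1}i_l})\,Q_{\{1,\dots,n\}\setminus\{i_0,\dots,i_l\}}(z),$$

summed over all sequences of distinct indices $i=i_0,\dots,i_l=j$ with $l\ge0$. Since $B^+$ is a Z-matrix and every $Q_S$ has positive coefficients, (i) follows.

For $j\in S$ and $x>0$, the quotient $Q_{S\setminus\{j\}}(x)/Q_S(x)$ is a diagonal entry of $(xI+B^+[S])^{-1}$. The derivative of this matrix is $-(xI+B^+[S])^{-2}\le0$. Hence each $Q_S/Q$ is nonincreasing on $(0,\infty)$, and by (i) so is $P/Q$. This proves (ii).

Finally, $f(x)=1+\mathbf 1^Tp(x)$, where $p(x):=(xI+B^+)^{-1}r\ge0$. We have $p(y)\le\theta w$ with $\theta:=\mathbf 1^Tp(y)/\min_iw_i$. From $(xI+B^+)w\ge xw$ we get $(xI+B^+)^{-1}w\le w/x$. Therefore

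$$p(x)=p(y)+(y-x)(xI+B^+)^{-1}p(y)\le\theta\,(y/x)\,w,$$

and (iii) follows by adding the components. ∎

If $F(z)=\det(zI+K)$ with $K$ positive stable, then $|F(-x)|\le F(x)$ for $x>0$. For M-matrices this can be improved in a way that does not depend on the order.

**Lemma 2** *Let $K$ be a nonsingular M-matrix and let $F(z):=\det(zI+K)$. If $0<y\le x$, then*

$$|F(-x)|\le F(x)\exp\Bigl(-\frac{y}{2x}\bigl(N_F(x)-N_F(y)\bigr)\Bigr).$$

*Proof* With $\mu$ running over the eigenvalues of $K$, put

$$E(y):=\sum_\mu\frac{2y\operatorname{Re}\mu}{|y+\mu|^2}.$$

Let us first prove that

$$N_F(2y)-N_F(y)\le E(y),\qquad y>0. \tag{7}$$

After a positive diagonal similarity, we may assume that $K\mathbf 1>0$. Choose $d>0$ with $d^TK>0$. The matrix $G(y):=y(yI+K)^{-1}$ is nonnegative, has trace $N_F(y)$ and satisfies $d^TG(y)\le d^T$.

Fix an index $j$, and let $K'$ be $K$ without its $j$th row and column. The $j$th diagonal entry of $G(y)$ is $g_j(y)=y/\phi(y)$, where

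$$\phi(y)=y+k_{jj}-\xi^T(yI+K')^{-1}\eta$$

for certain vectors $\xi,\eta\ge0$. The function $\phi$ is positive, increasing and concave on $[0,\infty)$. So $\phi(y)\le\phi(2y)\le2\phi(y)$, that is,

$$g_j(y)\le g_j(2y)\le2g_j(y). \tag{8}$$

Let $u$ and $v$ be the $j$th columns of $G(y)$ and $G(2y)$, scaled so that $u_j=v_j=1$, and let $\hat u:=(u_i^2)_i$. For every $i$,

$$2u_i(Ku)_i-(K\hat u)_i=(K\mathbf 1)_iu_i^2-\sum_{l\ne i}k_{il}(u_i-u_l)^2\ge0.$$

For $i\ne j$ we have $(Ku)_i=-yu_i$ and $(Kv)_i=-2yv_i$. It follows that $\bigl((2yI+K)(v-\hat u)\bigr)_i\ge0$ for $i\neq j$. Since $v_j=\hat u_j$ and $(2yI+K')^{-1}\ge0$, we obtain $\hat u\le v$. Using $d^TG(2y)\le d^T$ and then (8), we get

$$\sum_i\frac{d_i}{d_j}G_{ij}(y)^2\le g_j(y)^2\sum_i\frac{d_i}{d_j}v_i\le\frac{g_j(y)^2}{g_j(2y)}\le g_j(y)-\frac{g_j(2y)-g_j(y)}2.$$

The sum over $j$ of the left-hand sides is the squared Frobenius norm of a matrix diagonally similar to $G(y)$. By Schur's inequality, it is at least the sum of the squared moduli of the eigenvalues of $G(y)$. Thus

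$$\sum_\mu\frac{y^2}{|y+\mu|^2}\le N_F(y)-\frac{N_F(2y)-N_F(y)}2.$$

Since $N_F(y)=\sum_\mu y(y+\operatorname{Re}\mu)/|y+\mu|^2$, this is (7).

Now let $y\le x$. As $\operatorname{Re}\mu>0$, we have $|x+\mu|\le(x/y)|y+\mu|$, and so $E(y)\le(x/y)E(x)$. Adding (7) at the points $y,2y,\dots,2^ly$, where $2^ly\le x<2^{l+1}y$, gives

$$N_F(x)-N_F(y)\le(2x/y)E(x).$$

The result follows because

$$\frac{|F(-x)|^2}{F(x)^2}=\prod_\mu\Bigl(1-\frac{4x\operatorname{Re}\mu}{|x+\mu|^2}\Bigr)\le e^{-2E(x)}.\qquad ∎$$

We now transfer this inequality to $P$. In the variable $\tau=\log x$, define

$$\alpha(\tau):=N_P(e^\tau),\qquad\delta(\tau):=N_Q(e^\tau)-N_P(e^\tau),\qquad Y(\tau):=\log\frac{P(e^\tau)}{|P(-e^\tau)|}\in[0,\infty].$$

The function $\alpha$ increases from $0$ to $n$. By Lemma 1, the function $\delta(\tau)=-\frac{d}{d\tau}\log f(e^\tau)$ is nonnegative, and for every bounded interval $J$ of length $|J|$,

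$$\int_{\mathbb R}\delta=\log\frac{\det A}{\det B^+},\qquad\int_J\delta\le|J|+\log\nu(w). \tag{9}$$

**Proposition 1** *Let $A$ be a B-Nekrasov matrix, let $T\ge0$ and put $t:=e^{-T}/2$. Then, for every real $\tau$,*

$$\alpha(\tau-t)-\alpha(\tau-T)\le\delta(\tau-T)+2e^TY(\tau). \tag{10}$$

*Proof* Let $x:=e^\tau$ and $y:=xe^{-T}$, so that $t=y/(2x)$. By Lemma 2, (6) and Lemma 1(ii), every $S$ satisfies

$$|Q_S(-x)|\le Q_S(x)\,e^{-tN_{Q_S}(x)}\,e^{tN_{Q_S}(y)}\le Q_S(xe^{-t})\,e^{tN_Q(y)}.$$

We add these inequalities with the coefficients of Lemma 1(i) and use (6) once more:

$$|P(-x)|\le P(xe^{-t})\,e^{tN_Q(y)}\le P(x)\exp\bigl(-tN_P(xe^{-t})+tN_Q(y)\bigr).$$

Since $N_Q(y)=\alpha(\tau-T)+\delta(\tau-T)$, taking logarithms gives (10). ∎

## 3 Lower bounds for the number of eigenvalues with positive real part

Let $A$ be a B-Nekrasov matrix and let $s:=i_+(A)$. The trace of $A$ is positive, so $s\ge1$. Let $e^{\tau_1},\dots,e^{\tau_s}$ be the moduli of the eigenvalues with positive real part, and put

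$$H(\tau):=\sum_{l=1}^se^{-|\tau-\tau_l|}.$$

The next lemma bounds $Y$ in terms of these eigenvalues alone. Integrals of this kind are a known tool in the study of zeros of polynomials with positive coefficients (cf. [6]).

**Lemma 3** *We have $\int_{\mathbb R}Y\le\pi^2s/2$. Moreover, $Y(\tau)\le3H(\tau)$ whenever $H(\tau)\le1/2$.*

*Proof* We have $Y(\tau)=\sum_\lambda\log\bigl(|e^\tau+\lambda|/|e^\tau-\lambda|\bigr)$, summed over the eigenvalues of $A$. The terms with $\operatorname{Re}\lambda\le0$ are nonpositive. Applying the triangle inequality to the others, we get

$$Y(\tau)\le\sum_{l=1}^s\log\frac{1+e^{-|\tau-\tau_l|}}{1-e^{-|\tau-\tau_l|}}.$$

Each summand has integral $4\sum_{k\text{ odd}}k^{-2}=\pi^2/2$. Also, $\log\frac{1+v}{1-v}\le3v$ for $0\le v\le1/2$. ∎

Our first bound involves only the quotient $\det A/\det B^+=1+\mathbf 1^T(B^+)^{-1}r$.

**Theorem 1** *If $A$ is a B-Nekrasov matrix of order $n$, then*

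$$i_+(A)\ge\frac n{33}\Bigl(\frac{\det B^+}{\det A}\Bigr)^{1/n}. \tag{11}$$

*Proof* Let $\Delta:=(\det A/\det B^+)^{1/n}\ge1$ and $T:=1+\log\Delta$. We integrate (10) over $\mathbb R$. Since $\alpha$ increases from $0$ to $n$, the integral of the left-hand side is $n(T-t)$. By (9) and Lemma 3,

$$n(T-t)\le n\log\Delta+\pi^2e^Ts.$$

Hence $n(1-t)\le\pi^2e\,\Delta s$. As $t\le1/(2e)$, we have $\pi^2e/(1-t)<33$. ∎

The quotient $\det A/\det B^+$ is unbounded even on the B-matrices of a fixed order, so (11) gives no uniform bound on that class. For such a bound we use the second estimate of (9), together with the fact that $\alpha$ can grow only slowly far from the points $\tau_l$.

**Theorem 2** *There is an absolute constant $c\in(0,1)$ with the following property. If $A$ is a B-Nekrasov matrix of order $n$, $w$ is a weight vector of $A$ and $m:=n/i_+(A)$, then*

$$\nu(w)\ge(cm)^m.$$

*Proof* Let $L:=\log(\nu(w)+1)$, so that $L\ge\log(n+1)>1$. We shall prove that

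$$L\ge m\log m-639m. \tag{12}$$

This gives the theorem with $c=e^{-640}$; no attempt is made to optimize the constant. We may assume that $m\ge2$ and $L\le m\log m$, since otherwise (12) is clear.

Let $T\ge0$. Applying (10) with $T+1$ in place of $T$, at the point $\tau+T+1$, and using the monotonicity of $\alpha$, we obtain

$$\alpha(\tau+T)-\alpha(\tau)\le\delta(\tau)+2e^{T+1}Y(\tau+T+1). \tag{13}$$

Let $\omega$ be the measure $\alpha'(\tau)\,d\tau$, whose total mass is $n$. For a finite union of intervals $U$, put $U_T:=U+[-T,0]$. By Fubini's theorem and (13),

$$T\omega(U)\le\int_{U_T}\bigl(\alpha(\tau+T)-\alpha(\tau)\bigr)d\tau\le\int_{U_T}\delta+\int_{U_T}2e^{T+1}Y(\tau+T+1)\,d\tau. \tag{14}$$

For $R\ge0$, let $\Omega(R):=\{\tau\mid H(\tau)\ge e^{-R}\}$. This set contains every $\tau_l$. The function $H$ is convex between consecutive points $\tau_l$ and decays monotonically beyond the extreme ones. Hence $\Omega(R)$ is a union of at most $s$ compact intervals. Its total length is at most

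$$\sum_l\int_{\mathbb R}\min\{1,e^{R-|\tau-\tau_l|}\}\,d\tau=s(2R+2).$$

So $\Omega(R)_T$ is a union of at most $s$ disjoint intervals and, by (9),

$$|\Omega(R)_T|\le s(2R+2+T),\qquad\int_{\Omega(R)_T}\delta\le s(L+2R+2+T). \tag{15}$$

We shall also use the inequality

$$H(\tau+\sigma)\le e^{|\sigma|}H(\tau). \tag{16}$$

Let us estimate $\omega$ on three sets that cover $\mathbb R$.

*First set: $U:=\Omega(2m+2)$.* Take $T=\log m$. By (14), (15) and Lemma 3,

$$\omega(U)\log m\le s\,(L+4m+6+\log m+e\pi^2m)\le s\,(L+35m). \tag{17}$$

*Second set: $U':=\Omega(42L)\setminus\Omega(2m+2)$.* Take $T=m$. If $\tau\in U'_T$, then $\tau+T+1$ is within distance $m+1$ of a point of $U'$. By (16), $H(\tau+T+1)\le e^{-m-1}$. By Lemma 3, the last integrand of (14) is then at most $6$. Using (15) with $R=42L$, we get

$$m\,\omega(U')\le s\bigl(L+7(84L+2+m)\bigr).$$

Since $m\ge2$ and $L\le m\log m$, it follows that

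$$\omega(U')\le s\,(589\log m+14). \tag{18}$$

*Third set: $U'':=\mathbb R\setminus\Omega(42L)$.* Write $P(z)=\sum_{k=0}^np_kz^k$, and call $k$ *dominant at $\tau$* if $p_ke^{k\tau}$ is a largest term of $P(e^\tau)$. Such a term is at least $e^{-L}P(e^\tau)$. Hence, by (6), for every $\sigma$,

$$\alpha(\sigma)(\sigma-\tau)\ge\log P(e^\sigma)-\log P(e^\tau)\ge k(\sigma-\tau)-L.$$

Taking $\sigma=\tau\pm8L$, we see that an index $k$ dominant at $\tau$ satisfies

$$\alpha(\tau+8L)\ge k-\tfrac18,\qquad\alpha(\tau-8L)\le k+\tfrac18. \tag{19}$$

We claim that only one index is dominant at any point $\tau_0$ with $H(\tau_0)<e^{-34L}$. Suppose that $k<k'$ are both dominant there.

If $k'=k+1$, the two corresponding terms cancel in $P(-e^{\tau_0})$. So $|P(-e^{\tau_0})|\le(1-2e^{-L})P(e^{\tau_0})$ and $Y(\tau_0)\ge2e^{-L}$. This contradicts the bound $Y(\tau_0)\le3e^{-34L}$ of Lemma 3.

If $k'\ge k+2$, take $T=18L$ and $J=[\tau_0-10L,\tau_0-8L]$. For $\tau\in J$, the left-hand side of (13) is at least $7/4$ by (19). Moreover, $|\tau+T+1-\tau_0|\le11L$. By (16) and Lemma 3, the last term of (13) is therefore at most $6e^{19L}e^{-23L}<1/4$. Hence $\delta>3/2$ on $J$, and $\int_J\delta>3L=|J|+L$. This contradicts (9), and the claim is proved.

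Now let $V$ be a connected component of $U''$. By (16), the claim applies at every point of the interval $V+[-8L,8L]$. By continuity, the same index $k$ is dominant on this whole interval. Then (19) gives $|\alpha-k|\le1/8$ on $V$, and so $\omega(V)\le1/4$. There are at most $s+1$ components, whence

$$\omega(U'')\le s/2. \tag{20}$$

Since $\omega(\mathbb R)=ms$, the estimates (17), (18) and (20) yield

$$m\log m\le L+35m+589\log^2m+15\log m.$$

Both $\log m$ and $\log^2m$ are at most $m$, so (12) holds. ∎

*Remark 1* The proofs use only that $A$ is the sum of a Z-matrix $M$ with $Mw>0$ and a matrix $r\mathbf 1^T$ with $r\ge0$. Theorems 1 and 2 therefore hold for every such sum, with $M$ in place of $B^+$. This includes, with the same $w$, all the matrices

$$I-D+DA=(I-D+DB^+)+Dr\mathbf 1^T,\qquad D=\operatorname{diag}(d_i),\quad 0\le d_i\le1,$$

which appear in the error bounds of [4] and [8].

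## 4 Sharpness of the bounds

It is convenient to carry out the construction after a diagonal similarity.

**Definition 2** A *triangular model* is a matrix $X$ together with a representation $X=K+\rho w^T$, where $K$ is a lower triangular Z-matrix with $K\mathbf 1>0$, and $\rho$, $w$ are vectors with $\rho\ge0$ and $w\ge\mathbf 1$. Its *total weight* is $\mathbf 1^Tw$.

**Lemma 4** *A triangular model $X=K+\rho w^T$ of order $n\ge2$ is similar to a B-Nekrasov matrix with weight vector $w$, and $\nu(w)\le\mathbf 1^Tw$.*

*Proof* Let $W:=\operatorname{diag}(w_i)$, $M:=WKW^{-1}$ and $\tilde r:=W\rho$. Then $A:=WXW^{-1}=M+\tilde r\mathbf 1^T$ and $Mw>0$. Since $M$ is a lower triangular Z-matrix, $r_i^+=\tilde r_i$ for $i<n$ and $r_n^+\le\tilde r_n$. So $B^+$ is obtained by adding a nonnegative constant to the last row of $M$. It is lower triangular with positive diagonal entries, all $h_i(B^+)$ vanish, and $B^+w\ge Mw>0$. The last assertion follows from $w\ge\mathbf 1$. ∎

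We first construct small models with a single eigenvalue in the right half-plane.

**Lemma 5** *For every odd $m\ge1$ there is a triangular model $X$ of order $m$ and total weight at most $(24m)^m$ such that $i_-(X)=m-1$.*

*Proof* Write $m=2k+1$, and put $a:=6m$, $\varepsilon:=4/a$ and

$$R(v):=(1+v)(1-\varepsilon v+v^2)^k=\sum_{j=0}^mc_jv^{m-j},\qquad R_0(v):=(1+v)(1+v^2)^k.$$

Coefficient by coefficient, we have $v(1+v)\le(1+v)(1+v^2)$. By induction, $v^l(1+v)(1+v^2)^{k-l}\le R_0(v)$ in the same sense for $0\le l\le k$. Expanding $R$ in powers of $\varepsilon$, we see that each coefficient of $R-R_0$ has modulus at most $(1+\varepsilon)^k-1$ times the corresponding coefficient of $R_0$. Now $(1+\varepsilon)^k-1\le e^{1/3}-1<1/2$, and the $m+1$ coefficients of $R_0$ are positive integers. Hence $c_j\ge1/2$ for all $j$.

Let $K$ have ones on the diagonal, $-1/2$ on the first subdiagonal and zeros elsewhere. Let $\rho:=(1,0,\dots,0)^T$ and $w_j:=2^{j-1}a^jc_j\ge1$ for $j=1,\dots,m$. The total weight of $X:=K+\rho w^T$ is at most

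$$2^{m-1}a^mR(1)\le2^{m+k}a^m\le(24m)^m.$$

The $j$th component of $(zI+K)^{-1}\rho$ is $2^{1-j}(z+1)^{-j}$. Therefore

$$\det(zI+X)=(z+1)^m\Bigl(1+\sum_{j=1}^mc_ja^j(z+1)^{-j}\Bigr)=a^mR\Bigl(\frac{z+1}a\Bigr).$$

The zeros of $1-\varepsilon v+v^2$ have real part $2/a$. So $X$ has $2k$ eigenvalues with real part $-1$, and the remaining one is $a+1$. ∎

*Remark 2* For odd $m\ge3$, Lemmas 4 and 5 give a B-Nekrasov matrix of order $m$ with $i_+(A)=1$ and $\nu(w)\le(24m)^m$. So Theorem 2 is sharp up to the value of $c$. For the same matrix, $\det A/\det B^+=(a+1)(a^2-3)^k\le(7m)^m$. Hence (11) is also attained up to a constant factor.

The weights in Lemma 5 are very unequal. The next lemma attaches such a model to a heavier one while giving weight $1$ to all the new indices. The old part supplies the missing weight, and it can do so again at every later step. The spectra of the two parts are kept apart by a separation of scales, a device familiar from the stabilization theorem of Fisher and Fuller [7].

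**Lemma 6** *Let $X=K+\rho w^T$ and $X_0=K_0+\rho_0w_0^T$ be triangular models of orders $n$ and $m$, with $\mathbf 1^Tw_0\le\mathbf 1^Tw$. Then there is a triangular model $X'$ of order $n+m$ and total weight $\mathbf 1^Tw+m$ such that*

$$i_-(X')\ge i_-(X)+i_-(X_0).$$

*Proof* The number $i_-(X)$ equals the number of zeros in the half-plane $\operatorname{Re}z>0$ of

$$\varphi(z):=\frac{\det(zI+X)}{\det(zI+K)}=1+w^T(zI+K)^{-1}\rho.$$

This function is analytic on the closed half-plane, and $\varphi(0)\ge1$. Define $\varphi_0$ in the same way from $X_0$.

The vector $v:=(w_0-\mathbf 1)/(\mathbf 1^Tw)$ satisfies $v\ge0$ and $v^T\mathbf 1<1$. For $\varepsilon>0$, put

$$K_\varepsilon:=\begin{pmatrix}\varepsilon K_0&0\\-K\mathbf 1v^T&K\end{pmatrix},\qquad\rho_\varepsilon:=\begin{pmatrix}\varepsilon\varphi(0)\rho_0\\\rho\end{pmatrix},\qquad w':=\begin{pmatrix}\mathbf 1\\w\end{pmatrix}.$$

The row sums of the two block rows of $K_\varepsilon$ are $\varepsilon K_0\mathbf 1>0$ and $(1-v^T\mathbf 1)K\mathbf 1>0$. So $K_\varepsilon+\rho_\varepsilon w'^T$ is a triangular model with the required order and total weight. By block forward substitution, its associated function is

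$$\psi_\varepsilon(z)=\varphi(z)+\varphi(0)\bigl(\mathbf 1+g(z)v\bigr)^T\Bigl(\frac z\varepsilon I+K_0\Bigr)^{-1}\rho_0,\qquad g(z):=w^T(zI+K)^{-1}K\mathbf 1.$$

Observe that $\mathbf 1+g(0)v=w_0$. Hence, as $\varepsilon\to0$,

$$\psi_\varepsilon(z)\to\varphi(z),\qquad\psi_\varepsilon(\varepsilon z)\to\varphi(0)\varphi_0(z),$$

uniformly on compact subsets of $\operatorname{Re}z>0$.

Choose a closed disc $\Gamma$ in this half-plane whose interior contains all zeros of $\varphi$ and $\varphi_0$ with positive real part. For small $\varepsilon$, the discs $\Gamma$ and $\varepsilon\Gamma$ are disjoint. By Hurwitz's theorem, $\psi_\varepsilon$ then has at least $i_-(X)$ zeros in $\Gamma$ and at least $i_-(X_0)$ zeros in $\varepsilon\Gamma$. ∎

*Example 2* Let $A$ and $w$ be as in Example 1, and let $W=\operatorname{diag}(w_i)$. Then $X_0=W^{-1}AW$ is a triangular model of total weight $155$ with $i_-(X_0)=2$. Start from the identity matrix of order $155$, with $\rho=0$ and all weights equal to $1$, and attach $X_0$ a total of $k$ times. All weights remain equal to $1$. We obtain a B-matrix of order $155+3k$ with at least $2k$ eigenvalues in the open left half-plane.

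For an integer $n\ge2$ and a real number $\nu\ge n$, let $s(n,\nu)$ be the minimum of $i_+(A)$ over the B-Nekrasov matrices of order $n$ that have a weight vector with $\nu(w)\le\nu$. We can now determine its asymptotic behavior, uniformly in both parameters.

**Theorem 3** *There is an absolute constant $C$ such that, for $2\le n\le\nu$ and $\nu\ge16$,*

$$\frac{n}{\log\nu}(\ell-C)\le s(n,\nu)\le\frac n{\log\nu}(\ell+C)+3,\qquad\ell:=\log\log\nu-\log\log\log\nu. \tag{21}$$

*The upper bound remains valid if $i_+(A)$ is replaced by $n-i_-(A)$ in the definition of $s(n,\nu)$.*

*Proof* In this proof, put $L:=\log\nu$. Then $\ell=\log(L/\log L)$ and $0<\ell\le\log L$.

Let $A$ attain $s(n,\nu)$, and let $m:=n/i_+(A)$. If $m<L/\log L$, then $1/m>\ell/L$. Otherwise, Theorem 2 gives $L\ge m\log(cm)\ge m(\ell+\log c)$. In both cases $i_+(A)\ge n(\ell+\log c)/L$, which is the lower bound.

For the upper bound we may assume that $\nu$ exceeds a fixed constant, since for bounded $\nu$ it is trivial when $C$ is large. Now let $m$ be the largest odd integer not exceeding $L/(\ell+5)$. Then

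$$\frac1m\le\frac{\ell+O(1)}L. \tag{22}$$

For large $\nu$ we have $\ell+5\ge\frac12\log L$, and so $\log(24m)\le\ell+\log48\le\ell+4$. It follows that

$$m\log(24m)\le L-\frac{L}{\ell+5}\le L-\log L.$$

Thus the integer $\nu_0:=(24m)^m$ satisfies $\nu_0\le\nu/L$.

Put $n_0:=\max\{1,\,n+\nu_0-\lfloor\nu\rfloor\}$, so that $1\le n_0\le n$. If $n_0>1$, then $n>\nu-\nu_0\ge\nu/2$ and $n_0\le\nu_0\le2n/L$. In any case,

$$n_0\le1+2n/L. \tag{23}$$

Start from a triangular model of order $n_0$ with $K=I$, $\rho=0$ and total weight $\lfloor\nu\rfloor-n+n_0$. This weight is at least $\max\{n_0,\nu_0\}$. Write $n-n_0$ as a sum of at most $n/m+2$ odd positive integers, none larger than $m$. For each summand $m'$, use Lemma 6 to attach the model of order $m'$ given by Lemma 5. This is possible because that model has total weight at most $\nu_0$.

Each step increases the order and the total weight by $m'$, and it increases $i_-$ by at least $m'-1$. The final model has order $n$ and total weight $\lfloor\nu\rfloor$. By Lemma 4, it is similar to a B-Nekrasov matrix $A$ with a weight vector satisfying $\nu(w)\le\nu$, and

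$$i_+(A)\le n-i_-(A)\le n_0+\frac nm+2.$$

The result follows from (22) and (23). ∎

**Corollary 1** *As $n\to\infty$, the minimum of $i_+(A)$ and the minimum of $n-i_-(A)$ over the B-matrices of order $n$ are both equal to*

$$\frac n{\log n}\bigl(\log\log n-\log\log\log n+O(1)\bigr).$$

*Proof* We have $\nu(w)\le n$ if and only if $w$ is a multiple of $\mathbf 1$. So the matrices considered in the definition of $s(n,n)$ are exactly the B-matrices of order $n$. It remains to apply Theorem 3 with $\nu=n$ and to use $i_+(A)\le n-i_-(A)$. ∎

## References

1. B. Anehila and A. C. M. Ran, A note on a conjecture concerning rank one perturbations of singular M-matrices, arXiv:2007.11453 (2020).
2. A. Berman and R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, Classics in Applied Mathematics 9, SIAM, Philadelphia (1994).
3. J. Bierkens and A. Ran, A singular M-matrix perturbed by a nonnegative rank one matrix has positive principal minors; is it D-stable?, Linear Algebra Appl., 457, 191–208 (2014).
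4. X. Chen and S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, Math. Program., Ser. A, 106, 513–525 (2006).
5. P.-F. Dai, J. Li, J. Bai and L. Dong, Notes on new error bounds for linear complementarity problems of Nekrasov matrices, B-Nekrasov matrices and QN-matrices, Numer. Math. Theor. Meth. Appl., 12, 1191–1212 (2019).
6. A. Eremenko and A. Fryntov, Remarks on the Obrechkoff inequality, Proc. Amer. Math. Soc., 144, 703–707 (2016).
7. M. E. Fisher and A. T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, Proc. Cambridge Philos. Soc., 54, 417–425 (1958).
8. M. García-Esnaola and J. M. Peña, B-Nekrasov matrices and error bounds for linear complementarity problems, Numer. Algor., 72, 435–445 (2016).
9. D. Hershkowitz, On the spectra of matrices having nonnegative sums of principal minors, Linear Algebra Appl., 55, 81–86 (1983).
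10. R. B. Kellogg, On complex eigenvalues of M and P matrices, Numer. Math., 19, 170–175 (1972).
11. C. Li, P. Dai and Y. Li, New error bounds for linear complementarity problems of Nekrasov matrices and B-Nekrasov matrices, Numer. Algor., 74, 997–1009 (2017).
12. J. S. Maybee, D. D. Olesky, P. van den Driessche and G. Wiener, Matrices, digraphs, and determinants, SIAM J. Matrix Anal. Appl., 10, 500–519 (1989).
13. J. M. Peña, A class of P-matrices with applications to the localization of the eigenvalues of a real matrix, SIAM J. Matrix Anal. Appl., 22, 1027–1037 (2001).
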